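# Sensitivity analysis without second order conditions for parabolic control problems with noisy initial data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a nonconvex tracking problem with a Tikhonov term, governed by a semilinear parabolic equation. The control constraints are bounded, convex, and act separately at each time. We prove that, on bounded sets of initial data, noise of level $\sigma$ on a sufficiently large finite number of modes makes the global optimal control Lipschitz stable in the mean: the worst perturbation of size $\delta$ moves it by $O(\delta/\sigma)$ on average. No second order condition, uniqueness or polyhedricity is assumed, and in dimensions two and three the perturbation may be a measure. The constant of quadratic growth is less than $\varepsilon$ with probability $O(\varepsilon/\sigma)$. Both rates are sharp, and both bounds extend to the two-dimensional Navier-Stokes equations. In the semilinear case, independent noise on all modes gives almost surely a second order expansion of the optimal value function.

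**Keywords:** optimal control, sensitivity analysis, random initial data, determining modes.

## 1. Introduction and assumptions

The initial state of a controlled system usually comes from noisy measurements, so one needs to know how an error in this state affects the optimal control. Bergounioux & Merabet (2000) studied this question for a semilinear parabolic equation. Under a second order sufficient condition they proved a Lipschitz estimate, and for polyhedric constraints they expanded the optimal value to second order. Their perturbations lie in $W_0^{1,p}(\Omega)$, and they pointed to bounded functions and measures as the realistic case.

Later results include Casas & Tröltzsch (2022), Domínguez Corella, Jork & Veliov (2022), Kunisch & Priyasad (2021) and Domínguez Corella, Jork & Volkwein (2024). They require either small data or a growth condition at the unknown solution, and that condition determines the constants. It cannot simply be omitted, since optimal controls may be nonunique and may jump (Pighin, 2020, Christof & Hafemeyer, 2020).

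We show that the noise in the data can replace this condition. To our knowledge, this gives the first Lipschitz estimate for these problems with large data whose constant depends only on a priori bounds.

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a smooth bounded domain, $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. We write $|\cdot|$ for the norm of $H=L^2(\Omega)$ and $\|\cdot\|$ for that of $L^2(Q)$. The state $y=y[u,g]$ solves
$$\partial_ty+Ay+f(y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=g,\tag{1.1}$$
and the control problem is
$$\min_{u\in\mathcal K}\ F(u,g):=\tfrac12\|y[u,g]-z_d\|^2+\tfrac\alpha2\|u\|^2.\tag{$\mathcal P_g$}$$
Its value is denoted by $\mathcal V(g)$ and its set of global solutions by $\mathcal S_g$. We assume the following.

- **(H1)** $Ay=-\sum_{i,j}\partial_i(a_{ij}\partial_jy)+a_0y$ is uniformly elliptic, with $a_{ij}\in\mathcal C^2(\overline\Omega)$ and $0\le a_0\in L^\infty(\Omega)$.
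- **(H2)** $f\in\mathcal C^2(\mathbb R)$ and $0\le f'\le L_f$.
- **(H3)** $\alpha>0$ and $z_d\in L^\gamma(Q)$ for some finite $\gamma>1+N/2$. The set $\mathcal K\subset L^2(Q)$ is nonempty, closed, convex, and bounded in $L^\gamma(Q)$.
- **(H4)** If $u,v\in\mathcal K$ and $I\subset(0,T)$ is measurable, then $1_Iu+(1-1_I)v\in\mathcal K$.

Only (H4) is added to the standing assumptions of Bergounioux & Merabet. It holds for all constraints of the form $u(t)\in K(t)$, such as boxes, localized controls, finitely many actuators, or balls in space. It excludes constraints that couple different times, and we show that it cannot be dropped.

To treat all perturbations at once, set for $\delta>0$
$$\mathcal S_g^\delta=\{u\in\mathcal K\mid F(u,g)\le F(v,g)+\delta\|u-v\|\ \ \forall v\in\mathcal K\}.$$
This set consists of the global minimizers of all functionals $F(\cdot,g)+G$ with $G$ $\delta$-Lipschitz. Define
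$$d_\delta(g)=\operatorname{diam}\mathcal S_g^\delta,\qquad \kappa(g)=\sup_{\delta>0}\frac{d_\delta(g)}\delta,\qquad B_R=\{g\mid\|g\|_{L^\infty(\Omega)}\le R\}.$$

Our main result is Theorem 4.2. Suppose, for example, that the first $m$ Fourier coefficients of $g$ carry independent errors with densities at most $1/\sigma$, where $m$ exceeds a threshold fixed by $R$ and the data. Then
$$\mathbb E\big[d_\delta(g)1_{B_R}(g)\big]\le C\frac\delta\sigma,\qquad \mathbb P\big(g\in B_R,\ \kappa(g)>\lambda\big)\le\frac C{\sigma\lambda}.$$

Qualitative genericity results are known for ordinary differential equations (Cannarsa & Sinestrari, 2004, Bressan, Mazzola & Nguyen, 2025) and for mean field control (Cardaliaguet & Souganidis, 2023). As there, we use semiconcavity of the value function and uniqueness for the optimality system with given initial values. Stability in the mean is known for minimizers perturbed by a random linear term in every coordinate of the unknown (Agarwal, Gonen & Hazan, 2019, Suggala & Netrapalli, 2019). Section 4 uses a related convexity argument.

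The difficulty here is that the noise is finite dimensional and acts only at $t=0$, while the unknown is a function on $Q$. We overcome it by proving that finitely many coefficients of the initial adjoint state determine the control, with a Lipschitz estimate. The closest result we know is Klibanov (2023), for mean field games, where the whole initial value of the backward component is given. Our proof uses the logarithmic convexity method of Agmon & Nirenberg (1967) and Bardos & Tartar (1973). The notion of determining functionals comes from Foias & Prodi (1967) and Cockburn, Jones & Titi (1997).

Section 2 collects estimates for the state equation, and Section 3 studies the optimality system. Sections 4 and 5 contain the first and second order analysis. Section 6 proves sharpness, and Section 7 treats the Navier-Stokes equations.

## 2. Properties of the state equation

Throughout, constants may depend on $R$ and on the data in (H1)–(H3).

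Let $A_0$ be the self-adjoint Dirichlet operator obtained by symmetrizing $(a_{ij})$. We give $V=H_0^1(\Omega)$ the norm $\|\varphi\|_V=|A_0^{1/2}\varphi|$. Then $A=A_0+\beta\cdot\nabla$ and $A^*=A_0-\beta\cdot\nabla$, where $\beta$ is a bounded divergence free field. In particular, $e^{-tA}$ is a contraction on $H$, and $|\beta\cdot\nabla\varphi|\le b_0\|\varphi\|_V$ for some $b_0$.

### 2.1. Lipschitz estimates

For $g\in H$, the adjoint state $p=p[u,g]$ solves
$$-\partial_tp+A^*p+f'(y)p=y-z_d\ \text{ in }Q,\qquad p=0\ \text{ on }\Sigma,\qquad p(T)=0.$$
Since $f'$ is bounded and continuous, $F$ is Gâteaux differentiable on $L^2(Q)\times H$, with
$$F'(u,g)(v,h)=(p+\alpha u,v)_Q+(p(0),h).\tag{2.1}$$
The standard $L^\infty$ estimate (Ladyzhenskaya, Solonnikov & Ural'ceva, 1968, Chapter III) gives $M$, independent of $\alpha$, such that
$$\|y[u,g]\|_{L^\infty(Q)}+\|p[u,g]\|_{L^\infty(Q)}\le M\qquad\forall u\in\mathcal K,\ g\in B_R.\tag{2.2}$$

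In the next lemma only one of the two initial data has to be bounded.

LEMMA 2.1 *There is $L$ such that, for $g\in B_R$, $h\in H$ and $u,v\in\mathcal K$, we have $|p[u,g](0)|\le L$ and*
$$\sup_t|p[v,g+h](t)-p[u,g](t)|\le L(\|v-u\|+\|h\|_X),\tag{2.3}$$
$$|F(u,g+h)-F(u,g)-(p[u,g](0),h)|\le\tfrac L2|h|^2,\tag{2.4}$$
$$|F(u,g+h)-F(v,g+h)-F(u,g)+F(v,g)|\le L\|h\|_X\|u-v\|,\tag{2.5}$$
*where $\|h\|_X:=\int_0^T|e^{-tA}h|\,dt\le T|h|$.*

Proof. The bound on $p(0)$ follows from (2.2). Let $y,p$ correspond to $(u,g)$ and $\tilde y,\tilde p$ to $(v,g+h)$. By Duhamel's formula, $z=\tilde y-y$ satisfies
$$|z(t)|\le|e^{-tA}h|+\sqrt T\|v-u\|+L_f\int_0^t|z(s)|\,ds.$$
Gronwall's lemma gives $\int_0^T|z|\,dt\le C(\|v-u\|+\|h\|_X)$. Next, $q=\tilde p-p$ solves
$$-\partial_tq+A^*q+f'(\tilde y)q=z-(f'(\tilde y)-f'(y))p,\qquad q(T)=0.$$
The function $f'$ is bounded and locally Lipschitz, and $y,p$ satisfy (2.2). So the right-hand side has $H$-norm at most $C|z(t)|$, and (2.3) follows. Integrating (2.1) along segments and increasing $L$ gives (2.4) and (2.5). ■

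### 2.2. Rough initial data

Let $X$ be the completion of $H$ for $\|\cdot\|_X$. For $g\in X$, the function $t\mapsto e^{-tA}g$ is well defined in $L^1(0,T;H)$.

If $N\le3$, the space $\mathcal M(\Omega)$ of bounded measures embeds in $X$. Indeed, the Gaussian bound of Aronson (1968) gives $|e^{-tA}h|\le Ct^{-N/4}\|h\|_{\mathcal M}$, and we identify $h$ with the limit in $X$ of $e^{-sA}h$ as $s\downarrow0$.

The embeddings of $H$, and of $\mathcal M(\Omega)$ for $N\le3$, into $X$ are compact. This is because $e^{-sA}$ maps their unit balls to relatively compact subsets of $H$, while $\int_0^s|e^{-tA}h|\,dt\to0$ uniformly on these balls.

For $g\in X$ the state is $y=e^{-tA}g+w$, where $w\in\mathcal C([0,T];H)$ is the unique solution of
$$w(t)=\int_0^te^{-(t-s)A}\big(u-f(e^{-sA}g+w)\big)\,ds.$$
The tracking term may now be infinite, so we define $\mathcal S_g$ and $\mathcal S_g^\delta$ by means of
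$$\widehat F(u,g)=\int_0^T(e^{-tA}g-z_d,w)\,dt+\tfrac12\|w\|^2+\tfrac\alpha2\|u\|^2.$$
For $g\in H$, the difference $F-\widehat F$ does not depend on $u$, so the two definitions agree.

The map $u\mapsto\int_0^te^{-(t-s)A}u\,ds$ is compact from $L^2(Q)$ to $\mathcal C([0,T];H)$. By Gronwall's lemma, $w$ is therefore Lipschitz in $g\in X$ and sequentially weak-to-strong continuous in $u$. Hence $\mathcal S_g\ne\emptyset$, and (2.5) extends by density to $\widehat F$ and $h\in X$. With $\mathcal S^0_g=\mathcal S_g$, we obtain
$$\mathcal S_{g+h}^\delta\subset\mathcal S_g^{\delta+L\|h\|_X}\qquad\forall g\in B_R,\ h\in X,\ \delta\ge0.\tag{2.6}$$

## 3. The optimality system

### 3.1. A frequency bound

The Cauchy problem for a forward-backward parabolic system is ill posed. Nevertheless, the two end conditions prevent a solution from concentrating on high frequencies.

In the next lemma, $A_0$ may be any positive definite self-adjoint operator on a Hilbert space $H$. Set $\mathcal W=H^1(0,T;H)\cap L^2(0,T;D(A_0))$.

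LEMMA 3.1 *Let $z,q\in\mathcal W$ with $z(0)=0$ and $q(T)=0$. Let $\varepsilon>0$ and $\rho=|z|^2+|q|^2+\varepsilon^2$. Assume that*
$$|\partial_tz+A_0z|^2+|\partial_tq-A_0q|^2\le a(t)\rho+b(t)\big(\|z\|_V^2+\|q\|_V^2\big)\tag{3.1}$$
*with $0\le a\in L^1(0,T)$ and $0\le b\in L^2(0,T)$. If*
$$\Lambda\ge\exp\Big(\int_0^Tb\,dt\Big)\int_0^T\Big(a+\frac{b^2}2\Big)dt,$$
*then*
$$\|q(0)\|_V^2\le\Lambda\rho(0),\qquad\max_{[0,T]}\rho\le C\rho(0),$$
*where $C$ depends only on $\Lambda$ and $T$.*

Proof. In $H\times H\times\mathbb R$ set $w=(z,q,\varepsilon)$, $\mathcal A=\operatorname{diag}(A_0,-A_0,0)$ and $k=\partial_tw+\mathcal Aw$. Then $|w|^2=\rho$, and $|k|^2$ is the left-hand side of (3.1). The quotient
$$\nu=\frac{(\mathcal Aw,w)}\rho=\frac{\|z\|_V^2-\|q\|_V^2}\rho$$
is absolutely continuous, and the end conditions give
$$\nu(0)\le0\le\nu(T).\tag{3.2}$$

The vector $\theta=\mathcal Aw-\nu w$ is orthogonal to $w$. With $x=|\theta|/\sqrt\rho$, we get
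$$\nu'=\frac{2(\theta,\partial_tw)}\rho=\frac{2(\theta,k)-2|\theta|^2}\rho\le\frac{|k|^2}\rho-x^2.$$
Moreover,
$$\|z\|_V^2+\|q\|_V^2=\big(\theta+\nu w,(z,-q,0)\big)\le(x+|\nu|)\rho.$$
Consequently,
$$\frac{|k|^2}\rho\le a+bx+b|\nu|,\qquad \nu'+\frac{x^2}2\le a+\frac{b^2}2+b|\nu|.\tag{3.3}$$

Apply Gronwall's lemma to the positive part of $\nu$, forward from $0$, and to its negative part, backward from $T$. By (3.2), this gives $|\nu|\le\Lambda$ on $[0,T]$. At $t=0$ this is the first assertion.

Integrating the second inequality of (3.3) and using (3.2) now bounds $\int_0^Tx^2dt$. The first inequality then bounds $\int_0^T|k|^2\rho^{-1}dt$. Finally,
$$(\log\rho)'=\frac{2(k,w)}\rho-2\nu\le\frac{2|k|}{\sqrt\rho}+2\Lambda,$$
which gives the second assertion. ■

### 3.2. Finitely many numbers determine the control

DEFINITION 3.1 *An orthonormal family $e_1,\dots,e_m$ of $H$, $m\ge1$, is $\Lambda$-resolving if the orthogonal projection $P$ onto its span satisfies*
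$$|\varphi-P\varphi|^2\le\frac1{2\Lambda}\|\varphi\|_V^2\qquad\forall\varphi\in V.$$

The first $m$ eigenfunctions of $A_0$ are $\Lambda$-resolving when $\lambda_{m+1}\ge2\Lambda$. By Poincaré's inequality, so are the normalized indicator functions of the cells cut out of $\Omega$ by a cubic grid of mesh $c\Lambda^{-1/2}$, for a small $c$ depending on the ellipticity constant. Since $V$ embeds compactly in $H$, the first $m$ vectors of any orthonormal basis are $\Lambda$-resolving for large $m$.

THEOREM 3.1 *Assume (H1)–(H4) and let $R>0$. There are $\Lambda_R$ and $C_0$ such that, for every $\Lambda_R$-resolving family, every $g\in B_R$, every $\delta>0$ and all $u_1,u_2\in\mathcal S_g^\delta$,*
$$\|u_1-u_2\|\le C_0\big(\delta+|P(p[u_1,g](0)-p[u_2,g](0))|\big).\tag{3.4}$$

Proof. Let $y_i,p_i$ be the states and adjoint states, and let $\hat u_i$ be the projection of $-p_i/\alpha$ onto $\mathcal K$ in $L^2(Q)$. For all $v\in\mathcal K$,
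$$(\alpha u_i+p_i,v-u_i)_Q\ge-\delta\|v-u_i\|,\qquad(\alpha\hat u_i+p_i,v-\hat u_i)_Q\ge0.$$
Taking $v=\hat u_i$ in the first inequality and $v=u_i$ in the second gives $\|u_i-\hat u_i\|\le\delta/\alpha$.

By (H4), we may also test the inequality for $\hat u_1$ with $1_I\hat u_2+(1-1_I)\hat u_1$, and symmetrically. Adding the results gives
$$\alpha\int_I|\hat u_1-\hat u_2|^2dt\le\int_I|p_1-p_2|\,|\hat u_1-\hat u_2|\,dt.$$
Since $I$ is arbitrary, for almost every $t$ we have
$$|u_1(t)-u_2(t)|\le\alpha^{-1}|p_1(t)-p_2(t)|+\eta(t),\qquad\|\eta\|_{L^2(0,T)}\le\varepsilon:=2\delta/\alpha.\tag{3.5}$$

Set $z=y_1-y_2$ and $q=(p_1-p_2)/\sqrt\alpha$. Then $z(0)=q(T)=0$, and $z,q\in\mathcal W$ by parabolic regularity. With $M_1=1+M\max_{[-M,M]}|f''|$, the state and adjoint equations give
$$|\partial_tz+A_0z|\le\alpha^{-1/2}|q|+\eta+L_f|z|+b_0\|z\|_V,$$
$$|\partial_tq-A_0q|\le\alpha^{-1/2}M_1|z|+L_f|q|+b_0\|q\|_V.$$
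Thus (3.1) holds with
$$a=4\big(M_1^2/\alpha+L_f^2+\eta^2/\varepsilon^2\big),\qquad b=4b_0^2.$$
Because $\int_0^T\eta^2/\varepsilon^2\,dt\le1$, Lemma 3.1 applies with a number $\Lambda_R$ independent of $\delta$, $g$, $u_1$ and $u_2$.

By Definition 3.1, $|q(0)-Pq(0)|^2\le\rho(0)/2$. Hence $\rho(0)\le2(|Pq(0)|^2+\varepsilon^2)$, and so $\max_t|q(t)|\le C(|Pq(0)|+\varepsilon)$. We conclude with (3.5). ■

REMARK 3.1 *If $A$ is symmetric, one can take $\Lambda_R=4+4T(L_f^2+M_1^2/\alpha)$. Then $O(\alpha^{-N/2})$ modes or cells suffice as $\alpha\to0$. The constant $C_0$ given by the proof is exponential in $1/\alpha$.*

## 4. First order sensitivity analysis

Fix $R$ and a $\Lambda_R$-resolving family $e_1,\dots,e_m$.

### 4.1. A deterministic estimate

For $r>0$, set
$$D_j(g,r)=2\mathcal V(g)-\mathcal V(g+re_j)-\mathcal V(g-re_j)+Lr^2.$$
By (2.4), $D_j(g,r)\ge0$ for $g\in B_R$. The next theorem shows that $2m+1$ values of $\mathcal V$ control the effect of all perturbations of size $\delta$.

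THEOREM 4.1 *Assume (H1)–(H4). For $g\in B_R$, $\delta>0$ and $r=2mC_0\delta$,*
$$d_\delta(g)\le4C_0\delta\Big(1+2mC_0\sum_{j=1}^m\frac{D_j(g,r)}{r^2}\Big).\tag{4.1}$$

Proof. Let $\bar u\in\mathcal S_g$ and $u\in\mathcal S_g^\delta$, and write $\zeta_j(v)=(p[v,g](0),e_j)$. We have $F(u,g)\le\mathcal V(g)+\delta\|u-\bar u\|$. For $s=\pm r$, inequality (2.4) therefore gives
$$\mathcal V(g+se_j)\le F(u,g+se_j)\le\mathcal V(g)+\delta\|u-\bar u\|+s\zeta_j(u)+\tfrac L2r^2,$$
$$\mathcal V(g-se_j)\le F(\bar u,g-se_j)\le\mathcal V(g)-s\zeta_j(\bar u)+\tfrac L2r^2.$$
Adding these inequalities and choosing the sign of $s$, we find
$$r|\zeta_j(u)-\zeta_j(\bar u)|\le D_j(g,r)+\delta\|u-\bar u\|.$$
Theorem 3.1 now yields
$$\|u-\bar u\|\le C_0\delta+\frac{C_0}r\sum_jD_j(g,r)+\frac{mC_0\delta}r\|u-\bar u\|.$$
The last coefficient equals $1/2$. We absorb this term and use $d_\delta(g)\le2\sup_u\|u-\bar u\|$. ■

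### 4.2. Stability in the mean

DEFINITION 4.1 *An $H$-valued random variable $g$ has noise level at least $\sigma$ along $e_1,\dots,e_m$ if, for each $j\le m$, the conditional law of $(g,e_j)$ given $g-(g,e_j)e_j$ has a density bounded by $1/\sigma$.*

The basic example is $g=g_0+\sum_{j\le m}\xi_je_j$, with $g_0$ arbitrary and the $\xi_j$ independent and uniform on $[-\sigma/2,\sigma/2]$. Expectations below may be read as outer expectations, since the proof provides Borel majorants.

THEOREM 4.2 *Assume (H1)–(H4). Let $g$ have noise level at least $\sigma$ along a $\Lambda_R$-resolving family $e_1,\dots,e_m$. Then, for all $\delta,\lambda>0$,*
$$\mathbb E\big[d_\delta(g)1_{B_R}(g)\big]\le C\frac\delta\sigma,\tag{4.2}$$
$$\mathbb P\big(g\in B_R,\ \kappa(g)>\lambda\big)\le\frac C{\sigma\lambda}.\tag{4.3}$$
*The constant $C$ depends only on $R$, $m$ and the data in (H1)–(H3).*

Proof. **Estimates on a line.** Fix $j$ and a vector $g^\perp$ orthogonal to $e_j$, and put $g_s=g^\perp+se_j$. If the set $I=\{s\mid g_s\in B_R\}$ is not empty, it is a compact interval $[s_-,s_+]$. Its length is at most the diameter of $B_R$ in $H$.

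Let $\phi(s)=\frac L2s^2-\mathcal V(g_s)$, so that
$$D_j(g_s,r)=\phi(s+r)+\phi(s-r)-2\phi(s).$$
By (2.4), $\phi$ has a supporting line at each point of $I$, so it is convex on $I$. By (2.1) and Lemma 2.1, $s\mapsto\mathcal V(g_s)$ is $L$-Lipschitz on $I$. Hence the measure $\phi''$ on the interior of $I$ has mass at most $L|I|+2L$. Let $\mu$ be this measure plus an atom of mass $4L$ at each of $s_-$ and $s_+$. Then $\mu(\mathbb R)\le C$.

We claim that
$$D_j(g_s,r)\le r\,\mu([s-r,s+r])\qquad\forall s\in I,\ 0<r\le1.\tag{4.4}$$
If $[s-r,s+r]\subset I$, this follows from $D_j(g_s,r)=\int(r-|t-s|)_+\,d\phi''(t)$. Otherwise $[s-r,s+r]$ contains an endpoint of $I$, and (2.4) gives $D_j(g_s,r)\le2Lr+2Lr^2\le4Lr$.

Set $D_j^*(g)=\sup_{0<r\le1}r^{-2}D_j(g,r)$. From (4.4), Fubini's theorem and the Hardy-Littlewood maximal inequality, we get
$$\int_ID_j(g_s,r)\,ds\le Cr^2\quad(r\le1),\qquad\big|\{s\in I\mid D_j^*(g_s)>\lambda\}\big|\le\frac C\lambda.$$

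**Averaging.** These bounds are uniform in $g^\perp$. Conditioning on $g-(g,e_j)e_j$, we obtain, for $r\le1$,
$$\mathbb P(g\in B_R)\le\frac C\sigma,\qquad\mathbb E[D_j(g,r)1_{B_R}(g)]\le\frac{Cr^2}\sigma,\qquad\mathbb P(g\in B_R,\ D_j^*(g)>\lambda)\le\frac C{\sigma\lambda}.\tag{4.5}$$
If $2mC_0\delta\le1$, then (4.2) follows from (4.1) and (4.5). Otherwise $d_\delta\le\operatorname{diam}\mathcal K\le C\delta$, and the first bound of (4.5) suffices. The same two cases show that $\kappa\le C(1+\sum_jD_j^*)$ on $B_R$. Together with (4.5), this gives (4.3). ■

COROLLARY 4.1 *Under the assumptions of Theorem 4.2, the following hold.*

*(i) Almost surely on $\{g\in B_R\}$, the set $\mathcal S_g$ is a single point $\bar u(g)$, and*
$$\|u-\bar u(g)\|^2\le4\kappa(g)\big(F(u,g)-\mathcal V(g)\big)\qquad\forall u\in\mathcal K.\tag{4.6}$$
*Thus the probability that $g\in B_R$ and that global quadratic growth with constant $\varepsilon$ fails is at most $C\varepsilon/\sigma$.*

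*(ii) Let $\omega_\delta(g)$ be the supremum of $\|u-\bar u(g)\|$ over all global minimizers $u$ of $\widehat F(\cdot,g+h)+G$ on $\mathcal K$, where $\|h\|_X\le\delta$ and $G$ is $\delta$-Lipschitz. Then*
$$\mathbb E[\omega_\delta(g)1_{B_R}(g)]\le C\delta/\sigma.$$

Proof. (i) By (4.3), $\kappa(g)$ is almost surely finite on $\{g\in B_R\}$, and then $\mathcal S_g$ has diameter zero. Let $u\in\mathcal K$ and $\delta>0$. The variational principle of Ekeland (1974) gives a point of $\mathcal S_g^\delta$ within distance $(F(u,g)-\mathcal V(g))/\delta$ of $u$. Hence
$$\|u-\bar u(g)\|\le\frac{F(u,g)-\mathcal V(g)}\delta+\kappa(g)\delta.$$
Minimizing over $\delta$ gives (4.6).

(ii) By (2.6), all these minimizers belong to $\mathcal S_g^{(1+L)\delta}$. ■

REMARK 4.1 *In (ii), $h$ and $G$ may be chosen after the noise is known, and $h$ may be a measure if $N\le3$. The term $G$ covers modelling and discretization errors. If an approximate cost on $\mathcal K$ has a gradient within $\delta$ of $F_u'$, uniformly on $\mathcal K\times B_R$, then its global minimizers have mean error $O(\delta/\sigma)$ on $\{g\in B_R\}$.*

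## 5. Second order sensitivity analysis

We now let the noise act on all modes. The next theorem applies, for instance, to every Gaussian measure on $H$ that has injective covariance and is carried by $L^\infty(\Omega)$. The passage from pointwise Lipschitz bounds to differentiability follows the proof of Stepanov's theorem (see Bongiorno, 1998).

THEOREM 5.1 *Assume (H1)–(H4). Let $(e_j)_{j\ge1}$ be an orthonormal basis of $H$. Let $g$ belong to $L^\infty(\Omega)$ almost surely, and let its coordinates $(g,e_j)$ be independent, each with a bounded density.*

*Then, almost surely, $\mathcal S_g=\{\bar u\}$ and there are bounded linear operators $U:X\to L^2(Q)$ and $\mathsf Q:X\to H$ such that, as $h\to0$ in $L^2(\Omega)$,*
$$\sup_{u\in\mathcal S_{g+h}}\|u-\bar u-Uh\|=o(|h|),\tag{5.1}$$
$$\mathcal V(g+h)=\mathcal V(g)+(p[\bar u,g](0),h)+\tfrac12(\mathsf Qh,h)+o(|h|^2).\tag{5.2}$$
*If $N\le3$, then (5.1) also holds for measures $h$, with remainder $o(\|h\|_{\mathcal M})$.*

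Proof. Let $G_k=\{g\in B_k\mid\kappa(g)\le k\}$ for $k\in\mathbb N$. By (2.6), $\kappa$ is lower semicontinuous on $B_k$, so $G_k$ is closed in $H$. For each $R$, a long enough initial segment of the basis is $\Lambda_R$-resolving. By Theorem 4.2, $\bigcup_kG_k$ therefore has probability one.

Fix $k$, and define $\Phi(g)=(\bar u(g),p[\bar u(g),g](0))$ on $G_k$. By (2.6) and (2.3), for $g\in G_k$, $h\in H$ and $u\in\mathcal S_{g+h}$,
$$\big\|(u,p[u,g+h](0))-\Phi(g)\big\|_{L^2(Q)\times H}\le C_k\|h\|_X.\tag{5.3}$$
For the first component, this holds for all $h\in X$.

**Construction of the derivative.** By (5.3), $\Phi$ is Lipschitz on $G_k$. Kirszbraun's theorem extends it to a Lipschitz map on $H$. Let $E_n$ be the span of $e_1,\dots,e_n$. We use Lebesgue's density theorem, Rademacher's theorem for maps with values in a Hilbert space, and Fubini's theorem. They show that almost every $g\in G_k$ has the following two properties for all $n$:

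- the origin is a density point of $\{h\in E_n\mid g+h\in G_k\}$;
- the restriction of $\Phi(g+\cdot)$ to $E_n$ is differentiable at the origin.

Fix such a $g$. The derivatives define a linear map $D$ on $\bigcup_nE_n$. For $e\in E_n$, the density property provides $e^t\in E_n$ with $g+te^t\in G_k$ and $e^t\to e$ as $t\downarrow0$. Then
$$t^{-1}\big(\Phi(g+te^t)-\Phi(g)\big)\to De.\tag{5.4}$$
By (5.3), $\|De\|\le C_k\|e\|_X$. So $D$ extends to a bounded operator $(U,\mathsf Q)$ on $X$.

**Expansion of the control.** Let $t_i\downarrow0$, $h_i\to h$ in $X$ and $u_i\in\mathcal S_{g+t_ih_i}$. For $e\in E_n$, apply (5.3) at the point $g+t_ie^{t_i}\in G_k$ and use (5.4). This gives
$$\limsup_i\Big\|\frac{u_i-\bar u}{t_i}-Uh\Big\|\le2C_k\|h-e\|_X.$$
Since $\bigcup_nE_n$ is dense in $X$, the left-hand side is zero. The compact embeddings of Section 2.2 now give (5.1) and its version for measures. The same argument for the second component gives, uniformly over $u\in\mathcal S_{g+h}$,
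$$p[u,g+h](0)=p[\bar u,g](0)+\mathsf Qh+o(|h|)\quad\text{in }H.\tag{5.5}$$

**Expansion of the value.** The function $s\mapsto\mathcal V(g+sh)$ is Lipschitz on $[0,1]$. If $u_s\in\mathcal S_{g+sh}$, then $t\mapsto F(u_s,g+th)$ touches this function from above at $t=s$. Its derivative is therefore $(p[u_s,g+sh](0),h)$ for almost every $s$. Integrating over $[0,1]$ and using (5.5) proves (5.2). ■

## 6. Sharpness of the results

In this section $A=-\Delta$.

### 6.1. The rates are optimal

THEOREM 6.1 *For any $\Omega$, $T$ and $\alpha$, there are $f$, $z_d$ and $\mathcal K=\{0\le u\le b\}$ satisfying (H2)–(H4), and numbers $R,c,m_0>0$, with the following property.*

*For $m\ge m_0$ and all sufficiently small $\sigma$, there is a cube of side $\sigma$ in the span of the first $m$ eigenfunctions, contained in $B_R$, such that $g$ uniformly distributed on this cube satisfies*
$$\mathbb P\big(\exists g^*\in B_R:\ |g^*-g|\le\delta,\ \operatorname{diam}\mathcal S_{g^*}\ge c\big)\ge\frac\delta{m\sigma}\qquad(0<\delta\le\sigma).$$

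By (2.6), $d_{LT\delta}(g)\ge c$ on this event. Thus (4.2) and (4.3) have the right order in $\delta$, $\lambda$ and $\sigma$. Moreover, the mean in (4.2) cannot be replaced by an $L^s$ norm with $s>1$.

Proof. **The data.** Choose $f$ satisfying (H2), with $f=0$ on $(-\infty,1]$ and $f>0$ on $(1,\infty)$. For large $b$, the state $y[b,0]$ exceeds $1$ somewhere at a time $t_0<T$. Otherwise it would solve the linear heat equation and be proportional to $b$.

Let $u_1=b1_{\{t<t_0\}}$. By continuity, $y[u_1,0]>1$ on a nonempty open set $O\subset\Omega\times(t_0,T)$. Take a nonzero $\psi\in\mathcal C_c^\infty(O)$ with $\psi\ge0$, and set $z_d=\tau(\partial_t\psi+\Delta\psi)$ with $\tau\ge0$. After subtracting $\frac12\|z_d\|^2$, the cost is
$$F_\tau(u,g)=\tfrac12\|y\|^2+\tfrac\alpha2\|u\|^2+\tau(\psi,u-f(y))_Q.\tag{6.1}$$

Since $\mathcal K$ is bounded in $L^\infty(Q)$, there is $c>0$ such that $y\le1$ whenever $u\in\mathcal K$, $\|u\|\le2c$ and $g\in B_{1/2}$. In that case the equation is linear, and
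$$F_\tau(u,g)\ge0,\qquad F_\tau(u,g)-F_\tau(0,g)\ge\tfrac\alpha2\|u\|^2-C|g|\,\|u\|.$$
Hence there is $R\le1/2$, independent of $\tau$, such that every optimal control for $g\in B_R$ is either *small* ($\|u\|\le c$) or *large* ($\|u\|>2c$).

**Both kinds occur.** The set of $\tau$ for which $F_\tau(\cdot,0)\ge0$ on $\mathcal K$ is an interval $[0,\tau_*]$. We have $\tau_*>0$ because $f(s)\le L_fs^2$, and $\tau_*<\infty$ because $F_\tau(u_1,0)\to-\infty$. For $\tau<\tau_*$, the only optimal control at $g=0$ is $0$, since $F_\tau=(1-\tau/\tau_*)F_0+(\tau/\tau_*)F_{\tau_*}$.

For $\tau>\tau_*$, the optimal cost at $g=0$ is negative, so the optimal states exceed $1$ somewhere. Let $u_*$ be a weak limit of such optimal controls as $\tau\downarrow\tau_*$. The states converge uniformly (Bergounioux & Merabet, 2000, Theorem 2.3). Hence $u_*\ne0$, and both $0$ and $u_*$ are optimal for $F_{\tau_*}(\cdot,0)$.

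Choose $m_0$ so that the first $m_0$ eigenfunctions are $\Lambda_R$-resolving for all $\tau\le\tau_*$. The adjoint state $p[0,0]=\tau_*\psi$ vanishes at $t=0$. Theorem 3.1 with $\delta\downarrow0$ therefore gives $Pp[u_*,0](0)\ne0$. By (2.4), there is $g_1\in B_{R/2}$ in the span of these eigenfunctions with $F_{\tau_*}(u_*,g_1)<0$.

Fix $\tau<\tau_*$ such that $F_\tau(u_*,g_1)<0$. Then all optimal controls at $g_1$ are large, while the one at $0$ is small.

**The cube.** Let $m\ge m_0$ and let $E_m$ be the span of the first $m$ eigenfunctions. Let $U_+$ (respectively $U_-$) be the set of $g\in B_R\cap E_m$ that have a large (respectively small) optimal control. These sets cover $B_R\cap E_m$. They are closed, because optimal controls for a convergent sequence of data have a subsequence converging in $L^2(Q)$ to an optimal control (Bergounioux & Merabet, 2000, Theorem 4.1). Also $0\notin U_+$ and $g_1\notin U_-$.

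For small $\sigma$, move the centre of a coordinate cube of side $\sigma$ along $[0,g_1]$. The fraction of the cube occupied by $U_+$ varies continuously from $0$ to $1$. Choose a position where it equals $1/2$.

The Efron-Stein inequality gives
$$\tfrac14=\operatorname{Var}1_{U_+}\le\sum_{j=1}^m\mathbb E\operatorname{Var}_j1_{U_+},$$
where $\operatorname{Var}_j\le1/4$ is the variance in the $j$-th coordinate. So, for some $j$, at least a fraction $1/m$ of the segments crossing the cube in direction $e_j$ meet both $U_+$ and $U_-$. By connectedness, each such segment contains a point $g^*\in U_+\cap U_-$, and $\operatorname{diam}\mathcal S_{g^*}\ge c$. At least a fraction $\delta/\sigma$ of the segment lies within $\delta$ of $g^*$. ■

### 6.2. The assumptions are needed

Let $\Omega$ be a ball centred at the origin. Parity refers to the map $x\mapsto-x$.

PROPOSITION 6.1 *(i) There is a problem satisfying (H1)–(H4) that has at least two solutions for every even $g$ that is small in $L^\infty(\Omega)$. So the resolving family cannot be replaced by an arbitrary large family.*

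*(ii) There is a problem satisfying (H1)–(H3), with $\mathcal K$ a segment, for which (4.2) fails for every finite orthonormal family of bounded functions and every constant $C$.*

Proof. (i) Keep $f$ as above and let $\mathcal K=\{u\text{ odd},\ -b\le u\le b\}$. For large $b$, some $u_1\in\mathcal K$ has $f(y[u_1,0])\not\equiv0$. In (6.1), choose $\psi\in\mathcal C_c^\infty(Q)$ even and nonnegative, with $(\psi,f(y[u_1,0]))_Q>0$. For large $\tau$ and small $g$, we have $F_\tau(u_1,g)<0\le F_\tau(0,g)$, so $0$ is not optimal. If $g$ is even, then $F_\tau(-u,g)=F_\tau(u,g)$.

(ii) Let $f$ satisfy (H2), with $f(s)=s+s^2/2$ for $|s|\le1/2$. Put $\mathcal L=\partial_t-\Delta+1$. Take a nonzero odd $q\in\mathcal C_c^\infty(Q)$, and set $z=-\mathcal L^*q$ and $v=\mathcal Lz$. Choose $k$ with $\alpha\|v\|^2<k\|z\|^2$, and an even $\chi\in\mathcal C_c^\infty(Q)$ equal to $1+k$ on the support of $q$. For small $\varepsilon>0$, define
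$$u_\pm=\pm\varepsilon v+\tfrac12\varepsilon^2z^2,\qquad\mathcal K=[u_-,u_+],\qquad z_d=-\mathcal L^*\chi-\varepsilon^2kzq,$$
where $[u_-,u_+]$ is the segment joining $u_-$ to $u_+$.

Substitution shows that $y[u_\pm,0]=\pm\varepsilon z$ and $p[u_\pm,0]=\chi\pm\varepsilon kq$. Both adjoint states vanish at $t=0$, and $F(u_+,0)=F(u_-,0)$ by symmetry. Lemma 2.1 does not use (H4), so (2.4) gives
$$|F(u_+,g)-F(u_-,g)|\le L|g|^2.\tag{6.2}$$

Let $z_v$ be the linearized state in direction $v$. As $\varepsilon$ and $\|g\|_{L^\infty}$ tend to zero, we have, uniformly on $\mathcal K$,
$$F''_{uu}(u,g)(v,v)=\alpha\|v\|^2+\int_Q(1-pf''(y))z_v^2\ \longrightarrow\ \alpha\|v\|^2-k\|z\|^2<0.$$
We may thus fix $\varepsilon$ and $R$ so that $F(\cdot,g)$ is concave on $\mathcal K$ for $g\in B_R$. By concavity and (6.2), both $u_+$ and $u_-$ lie in $\mathcal S_g^\delta$ as soon as $\delta\ge L|g|^2/\|u_+-u_-\|$.

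Take $g$ uniform on a small cube of side $\sigma$ centred at $0$. Then $d_\delta(g)=\|u_+-u_-\|$ for some $\delta$ of order $\sigma^2$, whereas $\delta/\sigma\to0$. ■

## 7. The Navier-Stokes equations

Let $N=2$. Now $H$ and $V$ are the usual spaces of divergence free fields with the no-slip condition. Let $\Pi$ be the Leray projection and $A_0$ the Stokes operator multiplied by the viscosity. Set
$$B(y,z)=\Pi(y\cdot\nabla)z,\qquad B^*(y,p)=\Pi\big((\nabla y)^Tp-(y\cdot\nabla)p\big).$$
The state and adjoint equations are
$$\partial_ty+A_0y+B(y,y)=\Pi u,\qquad y(0)=g,$$
$$-\partial_tp+A_0p+B^*(y,p)=\Pi(y-z_d),\qquad p(T)=0.$$
The cost is unchanged, and we put $B_R=\{g\in V\mid\|g\|_V\le R\}$.

THEOREM 7.1 *Let $\alpha>0$ and $z_d\in L^2(Q)^2$. Let $\mathcal K\subset L^2(Q)^2$ be nonempty, closed, convex and bounded, and let it satisfy (H4). Then, for every positive viscosity, Theorems 3.1 and 4.2 and Corollary 4.1 hold, with $X$ replaced by $H$.*

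Proof. We use the following classical facts (Temam, 1977, Abergel & Temam, 1990, Hinze & Kunisch, 2001). Optimal controls exist for $g\in H$, and $F$ is Lipschitz on bounded subsets of $L^2(Q)^2\times H$. Formula (2.1) holds for $g,h\in V$. Finally, $y$ and $p$ are bounded in $\mathcal W$, uniformly on $\mathcal K\times B_R$.

Ladyzhenskaya's inequality gives $\|\varphi\|_{W^{1,4}}^4\le C\|\varphi\|_V^2|A_0\varphi|^2$. So $y$ and $p$ are bounded in $L^4(0,T;W^{1,4})$. We also have
$$|B(\varphi,\chi)|+|B(\chi,\varphi)|+|B^*(\varphi,\chi)|+|B^*(\chi,\varphi)|\le C\|\varphi\|_{W^{1,4}}\|\chi\|_V.\tag{7.1}$$

In the proof of Theorem 3.1, estimate (3.5) is unchanged, and the differences now solve
$$\partial_tz+A_0z=\Pi(u_1-u_2)-B(y_1,z)-B(z,y_2),$$
$$-\partial_tq+A_0q=\alpha^{-1/2}\big(z-B^*(z,p_2)\big)-B^*(y_1,q).$$
By (7.1), inequality (3.1) holds with
$$a=C(1+\eta^2/\varepsilon^2),\qquad b=C\big(\|y_1\|_{W^{1,4}}^2+\|y_2\|_{W^{1,4}}^2+\|p_2\|_{W^{1,4}}^2\big).$$
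These are bounded in $L^1(0,T)$ and $L^2(0,T)$ respectively. Theorem 3.1 follows as before.

Next let $u\in\mathcal K$, $g\in B_R$ and $h\in V$ with $|h|\le1$. Let $y,p$ correspond to $(u,g)$ and $\tilde y,\tilde p$ to $(u,g+h)$. The energy inequality bounds $\tilde y$ in $L^2(0,T;V)$. The differences $z=\tilde y-y$ and $q=\tilde p-p$ satisfy
$$\tfrac12\tfrac d{dt}|z|^2+\|z\|_V^2\le C\|y\|_{W^{1,4}}\|z\|_V|z|,$$
$$-\tfrac12\tfrac d{dt}|q|^2+\|q\|_V^2\le C\|\tilde y\|_V\|q\|_V|q|+\big(|z|+C\|p\|_{W^{1,4}}\|z\|_V\big)|q|.$$
Gronwall's lemma gives $\|z\|_{L^2(0,T;V)}\le C|h|$, and then $\sup_t|q(t)|\le C|h|$. Hence (2.4), (2.5) and (2.6) hold for these $h$, with $|h|$ in place of $\|h\|_X$. By density, they hold for all $h\in H$ with $|h|\le1$.

The proof of Theorem 4.2 uses Theorem 4.1 only for $r\le1$, and $B_R$ is again closed, convex and bounded in $H$. That proof therefore applies unchanged. So does the proof of Corollary 4.1, where the case $\delta>1$ of (ii) follows from the boundedness of $\mathcal K$ and (4.5). ■
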